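# Exact asymptotics of $L^p$ transport distances in the invariance principle for i.i.d. summands with exponential moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_k$ be sums of i.i.d. real random variables with mean $0$, variance $1$, third moment $\kappa$ and a finite exponential moment, and let $B$ be a Brownian motion. For $\kappa\ne0$ we show that the smallest possible coupling error $S_k-B(k)$, at a uniformly chosen time $k\le n$ and in the convex order, is asymptotically normal with variance $\kappa^2\log n/(12\sqrt3\,\pi)$. This gives the exact asymptotics of the $p$-Wasserstein distance in Donsker's theorem in $L^p[0,1]$, $1\le p<\infty$. For $\kappa=0$, one coupling keeps an exponential moment of the error bounded for all $k$. For every $\kappa$ there is a coupling whose errors are tight.

*Keywords:* sums of independent random variables, transport distance, invariance principle, strong approximation, exact constants.

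## 1. Introduction

The central limit theorem can be read as a statement about couplings: a sum of independent terms can be placed close to a normal variable. The invariance principle asks for one construction that does this for all partial sums. We determine how much accuracy this additional requirement costs.

Let $X,X_1,X_2,\dots$ be independent real random variables with a common distribution $F$ such that
$$
\mathbf E X=0,\quad \mathbf E X^2=1,\quad \mathbf E X^3=\kappa,\quad \mathbf E e^{t|X|}<\infty\ \text{ for some }t>0. \tag{1}
$$
Put $S_k=X_1+\dots+X_k$. Given a coupling of $(S_k)$ with a standard Brownian motion $B$, write $\Delta_k=S_k-B(k)$. Let $\|Y\|_\psi=\inf\{a>0:\mathbf E e^{|Y|/a}\le2\}$.

Rio [17] proved that each $k$ admits its own coupling with $\|\Delta_k\|_\psi\le c(F)$. Zaitsev [20] obtained the bound $c\tau$, with an absolute constant, for every distribution of his class $\mathcal A_1(\tau)$, and hence for sums of terms bounded by $\tau$. The couplings of Komlós, Major and Tusnády [12] and of Sakhanenko [18] serve all $k\le n$ together and give $\max_{k\le n}|\Delta_k|$ the optimal order $\log n$. As noted in [20], Sakhanenko's inequality applied to a single sum loses a factor that grows with the variance. We show that the third moment decides whether a loss at individual times is necessary, and we find the exact size of this loss.

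For distributions $F,G$ on the line, define
$$
\mathcal W(F,G)=\inf\ \sup_{k\ge1}\|S_k-S_k'\|_\psi ,
$$
where the infimum is over all couplings of the entire random walks with step distributions $F$ and $G$.

We denote by $\Phi_F$ the normal law with the mean and variance of $F$, and by $Z$ a variable with the standard normal law $\Phi$. Powers and products of measures are convolutions. The letter $c$ stands for positive constants that may change from place to place, and $A\ll A'$ means $A\le cA'$. These constants are absolute unless a dependence is indicated.

**Theorem 1.** *Let $F$ and $G$ have finite exponential moments and the same first three moments. Then $\mathcal W(F,G)<\infty$. If both are concentrated on $[-\tau,\tau]$, then $\mathcal W(F,G)\le c\tau$. If $F$ is concentrated on $[-\tau,\tau]$ and has zero third central moment, then $\mathcal W(F,\Phi_F)\le c\tau$.*

Thus, for i.i.d. summands with $\kappa=0$, the bounds $c(F)$ and $c\tau$ quoted above hold for all partial sums under one coupling. The next two theorems are the main result. Put
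$$
\nu=\frac{|\kappa|}{\sqrt{12\sqrt3\,\pi}} .
$$

**Theorem 2.** *Under (1), there is a coupling of the infinite sequence $(S_k)$ with $B$ such that*
$$
\limsup_{k\to\infty}\mathbf E\,\Psi\big(\Delta_k/\sqrt{\log k}\big)\le\mathbf E\,\Psi(\nu Z)
$$
*for every convex function $\Psi:\mathbf R\to\mathbf R$ of at most exponential growth.*

**Theorem 3.** *Under (1), for arbitrary couplings, which may depend on $n$, and every convex function $\Psi:\mathbf R\to\mathbf R$,*
$$
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf E\,\Psi\big(\Delta_k/\sqrt{\log n}\big)\ge\mathbf E\,\Psi(\nu Z).
$$

Since $\mathbf E\Delta_k=0$, the function $\lambda\mapsto\mathbf E\Psi(\lambda\Delta_k)$ is nondecreasing for $\lambda\ge0$. For fixed $k$ and $\Psi$ as in Theorem 2, it tends to $\Psi(0)\le\mathbf E\Psi(\nu Z)$ as $\lambda\to0$. So the coupling of Theorem 2 satisfies
$$
\limsup_{n\to\infty}\max_{k\le n}\mathbf E\,\Psi\big(\Delta_k/\sqrt{\log n}\big)\le\mathbf E\,\Psi(\nu Z).
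$$
By Theorem 3 it is asymptotically optimal for all these costs at once. Taking $\Psi(x)=e^{\theta x}$ shows that its error at a uniformly chosen time $k\le n$, divided by $\sqrt{\log n}$, converges in law to $\nu Z$. Taking $\Psi(x)=|x|^p$ and $\Psi(x)=e^{|x|/a}$ gives the following.

**Corollary.** *Assume (1) and let $1\le p<\infty$. With infima taken over couplings,*
$$
\inf\max_{k\le n}\|\Delta_k\|_p=\big(\nu\|Z\|_p+o(1)\big)\sqrt{\log n},\qquad
\inf\max_{k\le n}\|\Delta_k\|_\psi=\big(\nu\|Z\|_\psi+o(1)\big)\sqrt{\log n}.
$$
*In particular, $\mathcal W(F,\Phi)<\infty$ if and only if $\kappa=0$. Let $P_n$ be the law of the polygonal line through the points $(k/n,S_k/\sqrt n)$, and let $P$ be the Wiener measure. Their $p$-Wasserstein distance in the space $L^p[0,1]$ is*
$$
W_p(P_n,P)=\Big(\frac{|\kappa|\,\|Z\|_p}{\sqrt{12\sqrt3\,\pi}}+o(1)\Big)\sqrt{\frac{\log n}{n}},
$$
*and it is $O(n^{-1/2})$ when $\kappa=0$.*

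For the last statement, note that by Minkowski's inequality $\sqrt n\,W_p(P_n,P)$ differs from $\inf\big(n^{-1}\sum_{k\le n}\mathbf E|\Delta_k|^p\big)^{1/p}$ by $O(1)$. The assertions for $\kappa=0$ use Theorem 1.

The restriction $p\ge1$ cannot be relaxed.

**Theorem 4.** *Under (1), there is a coupling such that $\mathbf P\{|\Delta_k|>r\}\le c(F)/r$ for all $k\ge1$ and $r>0$. For this coupling $\sup_k\mathbf E|\Delta_k|^p<\infty$ whenever $0<p<1$.*

If $\kappa\neq0$, Theorem 3 shows that $1/r$ cannot be replaced by an integrable function. All our results concern one-dimensional identically distributed summands. We do not determine the best constant for the pathwise maximum $\max_k|\Delta_k|$.

## 2. Properties of the distance $\mathcal W$ and related results

The distance $\mathcal W$ is invariant under a common shift of $F$ and $G$ and is homogeneous under a common dilation. Gluing couplings gives the triangle inequality. Weak compactness of sets of couplings shows that the infimum is attained and that $\mathcal W$ is lower semicontinuous under weak convergence. We also use the equivalence of $\|Y\|_\psi$ and $\sup_{p\ge2}\|Y\|_p/p$.

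**Lemma 1.** a) *For every $m\geq 1$,*
$$\mathcal W(F,G)\le\mathcal W(F^m,G^m)+\max_{k\le m}\big(\|S_k\|_\psi+\|S'_k\|_\psi\big).$$

b) *Let $F=\sum q_jF_j$ and $G=\sum q_jG_j$ be finite mixtures in which $F_j$ and $G_j$ have equal means. Then $\mathcal W(F,G)^2\ll\sum_j\mathcal W(F_j,G_j)^2$.*

**Proof.** For a), couple the walks at the multiples of $m$ and fill in the other values from their conditional laws. For b), take independent optimal couplings for the pairs $(F_j,G_j)$. Use an independent i.i.d. sequence of labels to decide which pair makes the next step. Given the labels, the error is a sum of independent centred variables $Y_j$ with $\|Y_j\|_\psi\le\mathcal W(F_j,G_j)$. Bernstein's inequality gives $\|\sum Y_j\|_\psi^2\ll\sum\|Y_j\|_\psi^2$. ∎

For a symmetric kernel $Q\in L^2(\mathbf R^2)$, let $I_2(Q)$ be the double Wiener integral, so that $I_2(h\otimes h)=(\int h\,dB)^2-\|h\|_2^2$. It is distributed as $\sum\lambda_j(Z_j^2-1)$, where $\lambda_j$ are the eigenvalues of $Q$ and $Z_j$ are independent copies of $Z$. Its variance is $2\|Q\|_2^2$, and
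$$
\log\mathbf E e^{\theta I_2(Q)}=\theta^2\|Q\|_2^2\big(1+O(|\theta|\,\|Q\|_{\rm op})\big)\qquad\text{if }|\theta|\,\|Q\|_{\rm op}\le1/4. \tag{2}
$$
The joint cumulant of four such integrals is $8$ times the sum of the traces of the six cyclic products of their kernels. By Hilbert's inequality, the kernel $(|y|+|z|)^{-1}$ defines a bounded operator on $L^2(\mathbf R)$.

We now describe the closest earlier work. For a single sum, exact asymptotic constants for transport distances are due to Rio [17]. Laha and Austern [13] give recent explicit bounds, with improved rates for smooth laws with zero third moment. For whole walks, Chatterjee [6] and Bhattacharjee and Goldstein [4] reach the rate $\log n$ by Stein's method, and Ye and Austern [19] give computable bounds. Coutin and Decreusefond [7] and Fang, Su, Wang and Wang [9] obtain polynomial rates under finitely many moments. These papers use the uniform norm or stronger norms. We know of no earlier exact constant for the problem considered here.

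The closest analogue is random matching in the plane. Its factor $\sqrt{\log n}$ was found by Ajtai, Komlós and Tusnády [1], and the constant for quadratic cost by Ambrosio, Stra and Trevisan [3]. For other exponents see [11] and the work of Armegioiu, Goldman, Grotto and Trevisan discussed there. The tail $1/r$ in Theorem 4 has a counterpart in the matchings of Holroyd, Pemantle, Peres and Schramm [10].

Several tools are borrowed. Dyadic conditional quantile transforms come from [12], and linearization of transport by the heat semigroup from [3]. Bounding a velocity field by writing it as a conditional expectation follows [14, 5]. A test function built scale by scale and then stopped appears in [1].

## 3. Proof of Theorem 1

For $L\ge2$, let $\mathcal K(L)$ consist of the laws of variables $X$ with $\|X\|_\psi\le L$ that dominate $L^{-1}$ times Lebesgue measure on some interval $I$ of length $1/L$. The variance of such a law is bounded above and below in terms of $L$, and $I\subset[-c(L),c(L)]$. So the standardized law belongs to $\mathcal K(c(L))$.

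In Lemmas 2, 3 and 5 we assume that $F$ satisfies (1) with $\kappa=0$, and that either $F\in\mathcal K(L)$ (the *smooth case*) or $X=\pm1$ with equal probabilities (the *lattice case*). Constants in these lemmas may depend on $L$.

In the smooth case write $F=qP+(1-q)R$, where $P$ is uniform on $I$ and $q=L^{-2}$. The *regular part* of $F^\ell$ is the sum of the terms of the binomial expansion that contain at least two factors $P$. It has a continuous density $f_\ell$, and the remaining mass is $O(e^{-c\ell})$. In the lattice case put $f_\ell(x)=\frac12\mathbf P\{S_\ell=x\}$ for $x\in\ell+2\mathbf Z$. The next lemma is a form of the saddlepoint approximation [8].

**Lemma 2.** *There is a smooth function $\lambda$ with $|\lambda''(u)|\ll u^2$ such that, for large $\ell$ and $|x|\le c\ell$,*
$$
f_\ell(x)=(2\pi\ell)^{-1/2}\exp\Big\{-\frac{x^2}{2\ell}+\ell\lambda(x/\ell)+O\Big(\frac1\ell+\frac{x^2}{\ell^2}\Big)\Big\}.
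$$

**Proof.** Let $\varphi(h)=\log\mathbf Ee^{hX}$, so that $\varphi''(h)=1+O(h^2)$. For small $u=x/\ell$ solve $\varphi'(h)=u$ and put $\lambda(u)=u^2/2-hu+\varphi(h)$. Then $\lambda''(u)=1-1/\varphi''(h)=O(u^2)$.

Apply Fourier inversion to the Cramér transform with parameter $h$. For a small fixed $t_0$ we obtain
$$
f_\ell(x)\,e^{\ell(hu-\varphi(h))}=\frac1{2\pi}\int_{|t|\le t_0}e^{\ell(\varphi(h+it)-\varphi(h)-itu)}\,dt+O(e^{-c\ell}).
$$
In the lattice case the omitted range is $t_0\le|t|\le\pi/2$, where the characteristic function has modulus at most $1-c$. In the smooth case the transformed law is $q_hP_h+(1-q_h)R_h$, with $q_h\ge c$ and $|\widehat P_h(t)|\le\min\{1-c,\,c/|t|\}$ for $|t|\ge t_0$. For these $t$, the Fourier transform of the regular part is at most
$$\ell^2|\widehat P_h|^2\big(1-q_h+q_h|\widehat P_h|\big)^{\ell-2}\ll t^{-2}e^{-c\ell}.$$

The integrand above equals
$$e^{-\ell\varphi''(h)t^2/2}\big(1-i\ell\varphi'''(h)t^3/6\big)+O\big((\ell t^4+\ell^2t^6)e^{-\ell t^2/4}\big).$$
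The odd term integrates to zero. The right-hand side of the inversion formula is therefore $(2\pi\ell\varphi''(h))^{-1/2}(1+O(1/\ell))$. ∎

Let $Y_1,Y_2$ be independent with law $F^\ell$, and put $\Sigma=Y_1+Y_2$, $D=Y_1-Y_2$. In the smooth case let $U=0$. In the lattice case let $U$ be independent of $(Y_1,Y_2)$, with the triangular density on $[-4,4]$.

**Lemma 3.** *One can construct a variable $G\sim N(0,2\ell)$, independent of $\Sigma$, such that*
$$\|D+U-G\|_p\ll p^{3/2}\ell^{-1/2}\qquad\text{for }2\le p\le\ell.$$

**Proof.** We may assume that $\ell$ is large. Put $s=\Sigma/\sqrt{2\ell}$ and $y=(D+U)/\sqrt{2\ell}$. For a small constant $a$, let $\mathcal G$ be the event that $|s|,|y|\le a\sqrt\ell$ and, in the smooth case, that both $Y_i$ come from the regular part. Then $\mathbf P(\mathcal G^c)\ll e^{-c\ell}$.

Given $\mathcal G$ and $s$, the density of $y$ on $[-a\sqrt\ell,a\sqrt\ell]$ is proportional to $e^{-y^2/2+r(y)}$, where
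$$
|r(y)|\le\varepsilon(y)(1+y^2),\qquad\varepsilon(y)=K(1+s^2+y^2)/\ell,
$$
and $K\geq1$ does not depend on $a$. This follows from Lemma 2 and the bound $|\lambda(u+v)+\lambda(u-v)-2\lambda(u)|\ll v^2(u^2+v^2)$. In the lattice case, $D$ given $\Sigma$ lies on a lattice of span $4$, and adding $U$ interpolates its weights linearly. Such interpolation changes $e^{-y^2/2}$ only by a factor $\exp\{O((1+y^2)/\ell)\}$. Choose $a$ so that $\varepsilon$ is smaller on $\mathcal G$ than a small absolute constant.

Let $0\le x\le a\sqrt\ell/2$. Given $Z>x$, the variable $\zeta=Z^2-x^2$ satisfies $\mathbf P\{\zeta>v\}\le e^{-v/2}$, because the Mills ratio decreases. For $x<Z\le a\sqrt\ell$ we have
$$
|r(Z)|\le\varepsilon(x)(1+x^2)+2\zeta\varepsilon(Z),\qquad\varepsilon(Z)\le\min\{\varepsilon(x)(1+\zeta),\,1/8\}.
$$
Also $\mathbf P\{Z>a\sqrt\ell\mid Z>x\}\le\varepsilon(x)$ for large $\ell$. Hence
$$\mathbf E\big[e^{r(Z)}\mathbf 1\{Z\le a\sqrt\ell\}\mid Z>x\big]=\exp\{O(\varepsilon(x)(1+x^2))\},$$
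with an absolute constant. The left tail is treated in the same way, and the case $x=0$ controls the normalization. Thus
$$
\mathbf P\{y>x\mid\mathcal G,s\}=(1-\Phi(x))\exp\{O(\varepsilon(x)(1+x^2))\}.
$$
The derivative of $-\log(1-\Phi)$ is at least $c(1+x)$ on $[(x-1)/2,\infty)$. So the conditional normal quantile transform $y'$ of $y$ satisfies $|y-y'|\ll\varepsilon(y)(1+|y|)$ when $|y|\le a\sqrt\ell/2$.

Put $G=\sqrt{2\ell}\,y'$ on $\mathcal G$, and let $G$ be an independent $N(0,2\ell)$ variable on $\mathcal G^c$. Then $G$ is normal and independent of $\Sigma$. Outside an event of probability $O(e^{-c\ell})$,
$$|D+U-G|\ll\ell^{-1/2}(1+|s|+|y|)^3.$$
For $p\le\ell$ we have $\|s\|_{3p}+\|y\|_{3p}\ll\sqrt p$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(\sqrt{p\ell}\,e^{-c\ell/p})$ to the $L^p$ norm. This is also $O(p^{3/2}\ell^{-1/2})$. ∎

In the usual dyadic scheme, a rounding error such as $U$ is passed on to a whole block, and these errors accumulate over the levels. The next lemma confines each of them to the neighbourhood of one point.

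**Lemma 4.** *Let $|U|\le4$ and $\mathbf EU=0$, and let $W'$ be a Brownian motion independent of $U$. There is a Brownian motion $W$, which is a function of $(U,W')$, such that*
$$\|U+W'(\rho)-W(\rho)\|_p\ll\sqrt{p/(1+\rho)}\qquad\text{for }\rho\ge0,\ p\ge2.$$

**Proof.** Put $\xi_v=vU+vW'(1/v)$. This is a Brownian motion with the independent drift $U$. Let $m_v=\mathbf E[U\mid\xi_u,\,u\le v]$. By the innovation theorem [15, Ch. 7], $J_v=\xi_v-\int_0^vm_u\,du$ is a Brownian motion. Hence so is $W(\rho)=\rho J_{1/\rho}$, and
$$U+W'(\rho)-W(\rho)=\rho\int_0^{1/\rho}m_v\,dv.$$
By Bayes' formula, $m_v$ is the mean of the law of $U$ reweighted by $e^{u\xi_v-u^2v/2}$. This is a bounded Lipschitz function of $(\xi_v,v)$ that vanishes at $(0,0)$. Therefore $\|m_v\|_p\ll\min\{1,\sqrt{pv}\}$, which gives the claim. ∎

**Lemma 5.** *In both the smooth and the lattice case, $\mathcal W(F,\Phi)\ll1$.*

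**Proof.** For $\ell=2^j$, let $A^\ell$ be the process whose increments over the intervals $[i\ell,(i+1)\ell]$ are independent with law $F^\ell$, interpolated by independent Brownian bridges. At integer times $A^1$ is the walk. As $\ell\to\infty$, $A^\ell$ converges in law to $B$.

We couple $A^\ell$ and $A^{2\ell}$ independently on blocks of length $2\ell$. For the block $[0,2\ell]$, take $(\Sigma,D,U,G)$ from Lemma 3. Independently take a Brownian motion $W'$ and a Brownian bridge $b$ on $[0,\ell]$. Let $W$ be given by Lemma 4 applied to $U/\sqrt2$. For $0\le r<\ell$ and $\rho=r/(1-r/\ell)$, put
$$
\begin{aligned}
A^{\ell}(\ell\pm r)&=\frac{\ell\pm r}{2\ell}\,\Sigma+\frac{1-r/\ell}2\big(D+\sqrt2\,W(\rho)\big)\pm\frac{b(r)}{\sqrt2},\\
A^{2\ell}(\ell\pm r)&=\frac{\ell\pm r}{2\ell}\,\Sigma+\frac{1-r/\ell}2\big(G+\sqrt2\,W'(\rho)\big)\pm\frac{b(r)}{\sqrt2}.
\end{aligned} \tag{3}
$$
The process $(1-r/\ell)W(\rho)$ is a Brownian bridge, $W$ is independent of $(\Sigma,D,b)$, and $\Sigma,G,W',b$ are independent. So both processes have the required laws. They agree at the multiples of $2\ell$. Glue these couplings for all $j$.

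Fix $k$, and let $r_j$ be the distance from $k$ to the odd multiples of $2^j$. By Lemmas 3 and 4,
$$
\|A^\ell(k)-A^{2\ell}(k)\|_p\ll p^{3/2}\ell^{-1/2}+\sqrt{p/(1+r_j)}\qquad\text{for }\ell=2^j\ge p. \tag{4}
$$
If $j<j'$, then $r_j+r_{j'}\ge2^j$. Thus for $R\ge1$ at most $3+\log_2R$ indices have $r_j\le R$, and $\sum_j(1+r_j)^{-1/2}\ll1$. The sum of the bounds (4) is therefore $O(p)$.

Let $\ell_0$ be the power of two in $[p,2p)$. The processes $A^1$ and $A^{\ell_0}$ agree at the multiples of $\ell_0$. Their increments from the preceding multiple to $k$ have $L^p$ norm $O(p)$. Hence $\|A^1(k)-A^\ell(k)\|_p\ll p$ for all $\ell\ge p$. It remains to take a weak limit as $\ell\to\infty$. ∎

**Proof of Theorem 1.** Throughout the proof, $F$ and $G$ have the same first three moments. We may assume that they are nondegenerate.

*Step 1: if $F,G\in\mathcal K(L)$, then $\mathcal W(F,G)\le c(L)$.* Put $F_s=(1-s)F+sG$. By symmetry it suffices to compare $F_0$ and $F_{1/2}$. Let $x_0$ be the centre of the interval $I$ associated with $F$. For $|\theta|\le1$, let $H_\theta$ be the measure with density $(1+\theta L(x-x_0))/4L$ on $I$. Then $H_\theta\le F/2$.

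After normalization, $H_\theta$ has third central moment $L^{-3}(-\theta/120+\theta^3/864)$, which has opposite signs at $\theta=\pm1$. Take $\varepsilon=1/2m$ with a large integer $m=m(L)$. By continuity, for some $\theta$ the normalized measure $H_\theta+\varepsilon F$ has zero third central moment. The normalized measure $H_\theta+\varepsilon G$ has the same first three moments, and both belong to $\mathcal K(c(L))$. By Lemma 5 they are within distance $c(L)$ of one normal law.

For $s+\varepsilon\le1/2$, the law $F_{s+\varepsilon}$ is obtained from $F_s$ by replacing the component $H_\theta+\varepsilon F$ with $H_\theta+\varepsilon G$. Lemma 1b, applied $m$ times, proves the claim.

*Step 2: if $F$ and $G$ are each supported by at most four points of $[-1,1]$, then $\mathcal W(F,G)\ll1$.* Centre both laws, denote their variance by $\sigma^2$, and put $m=\lceil\sigma^{-2}\rceil$. Let $a$ be the heaviest atom of $F$. Some other atom $b$, of mass $q$, satisfies $q(b-a)^2\ge\sigma^2/3$. Put $v=|b-a|/2\le1$.

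Form $\widetilde F$ by replacing $q(\delta_a+\delta_b)$ with $2q\,N((a+b)/2,v^2)$. This preserves three moments, and $\mathcal W(F,\widetilde F)\ll1$ by Lemma 1b and the lattice case of Lemma 5. Since $\int x^2e^{|x|}\,d\widetilde F\ll\sigma^2$, the new walk satisfies $\max_{k\le m}\|\widetilde S_k\|_\psi\ll1$.

Let $N$ be the number of normal steps among the first $m$. It is binomial, and $\mathbf EN\ge v^2\mathbf EN\ge1/6$. The Paley–Zygmund inequality gives $\mathbf P\{Nv^2\ge1/12\}\ge1/28$. Given the labels and the other steps, $\widetilde S_m$ is normal with variance $Nv^2$ and some mean $M$, where $\mathbf E(M^2+Nv^2)\le2$. With probability at least $1/56$ we therefore have both $Nv^2\ge1/12$ and $M^2+Nv^2\le112$. Hence $\widetilde F^m\in\mathcal K(c)$. Treat $G$ in the same way, and apply Step 1 and Lemma 1a.

*Step 3: laws on $[-1,1]$.* By Gauss quadrature, a law on a closed interval shares its first three moments with a unique law on at most two points, and these points lie in the interval. Partition $[-1,1]$ into $2^j$ equal cells. Form $F^{(j)}$ by making this replacement for the conditional law of $F$ on each cell.

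For each cell of level $j$, the corresponding components of $F^{(j)}$ and $F^{(j+1)}$ have at most four atoms and the same three moments. Step 2 and Lemma 1b give
$$\mathcal W(F^{(j)},F^{(j+1)})\ll(2^j4^{-j})^{1/2}=2^{-j/2}.$$
Since $F^{(j)}\to F$ weakly, $\mathcal W(F,F^{(0)})\ll1$. Now $F^{(0)}=G^{(0)}$. If the third central moment vanishes, then $F^{(0)}$ is a symmetric two-point law, and Lemma 5 applies to it. After rescaling, this proves both bounds $c\tau$.

*Step 4: the general case.* Choose a bounded interval on which the conditional law of $F$ is nondegenerate, and replace this conditional law with its two-point law. Then replace equal parts of the two atoms with a normal component, as in Step 2. The result belongs to some $\mathcal K(L)$ and has the same three moments. It is at finite distance from $F$ by Step 3 and Lemmas 1b and 5. Do the same for $G$ and apply Step 1. ∎

## 4. Proof of Theorem 2

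From now on constants may depend on $F$. By Theorem 1 we may assume that $\kappa\ne0$. Let $p_t$ be the density of $N(0,t)$, and put
$$
q=y^2-yz+z^2,\qquad Q^\circ(y,z)=-\frac{\kappa}{8\sqrt3\,\pi}\cdot\frac{y+z}{q}.
$$

**Lemma 6.** *For $0<a<b$,*
$$
-\frac\kappa4\int_a^b\!\!\int_{\mathbf R}p_t'(-x)\,p_t(y-x)\,p_t(z-x)\,dx\,dt=Q^\circ(y,z)\big(e^{-q/3b}-e^{-q/3a}\big). \tag{5}
$$
*For every measurable $\omega\ge0$,*
$$
2\iint Q^\circ(y,z)^2\,\omega(q)\,dy\,dz=\frac{\nu^2}2\int_0^\infty\omega(q)\,\frac{dq}q. \tag{6}
$$

**Proof.** We have
$$\int p_t(u-x)p_t(y-x)p_t(z-x)\,dx=\frac1{2\sqrt3\,\pi t}\exp\Big\{-\frac{(u-y)^2+(u-z)^2+(y-z)^2}{6t}\Big\}.$$
Differentiating in $u$ at $u=0$ and integrating in $t$ gives (5). For (6), use polar coordinates in the variables $(y+z)/2$ and $\sqrt3(y-z)/2$, whose squares add up to $q$. ∎

**Proof of Theorem 2.** *Step 1: a convenient pair of walks.* Fix $w_0\in C_c^\infty(-1,1)$ with $\int w_0=\kappa/6$, and let $C_0=\max|w_0'''|$. For large integers $L$ put
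$$
w_L(x)=L^{-1}w_0(x/L),\qquad\rho_L=2C_0L^{-4}\mathbf 1_{[-L,L]}+(1-4C_0L^{-3})\tfrac L2\mathbf 1_{[-1/L,1/L]}.
$$
For $0\le s\le1$, the function $\rho_L^s=\rho_L-sw_L'''$ is a probability density. It has mean $0$, variance $\varepsilon_L\ll1/L$ independent of $s$, and third moment $s\kappa$. Moreover $|w_L|\ll L^3\rho_L^s$.

Let $L_i\uparrow\infty$, with $L_1$ so large that all $\varepsilon_{L_i}\le1/2$. Put $a(y)=1-\varepsilon_{L_i}$ on $(i-1,i]$, and define
$$
Y_k^s=\int_0^k\sqrt{a}\,dW+\sum_{i\le k}R_i^s .
$$
Here $W$ is a Brownian motion, $R_i^s$ has density $\rho_{L_i}^s$, and all these are independent. The variables $b_i=(w_{L_i}/\rho_{L_i}^s)(R_i^s)$ have mean $\kappa/6$.

The steps of $Y^1$ share three moments with $F$, and those of $Y^0$ share three moments with $\Phi$. Apply Theorem 1 independently on each stretch where $L_i$ is constant. If $L_i$ grows slowly enough, we get couplings for which
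$$
\|S_k-Y_k^1\|_\psi+\|B(k)-Y_k^0\|_\psi\ll\Lambda_k,\qquad|b_k|\ll\Lambda_k,\qquad\text{where }\Lambda_k=\log^{1/4}(k+2). \tag{7}
$$
It remains to couple $Y^0$ with $Y^1$.

*Step 2: a velocity field.* Let $f\in C_c^\infty(\mathbf R^n)$ be evaluated at $(Y_1^s,\dots,Y_n^s)$, and put $D_i=\sum_{i\le k\le n}\partial_k$. Three integrations by parts give
$$
\frac d{ds}\mathbf Ef=\sum_{i\ge1}\mathbf E\,b_iD_i^3f .
$$
Let $x_i=i-\frac12$. On the half-line $y\ge0$, consider the reflected heat kernel $h_{t,i}(y)=p_t(y-x_i)+p_t(y+x_i)$, and put
$$
D_{t,i}=\sum_{k\le n}\Big(\int_0^kh_{t,i}\Big)\partial_k,\qquad
\gamma_t(k,i)=-\partial_t\int_0^kh_{t,i}=-\tfrac12\big(p_t'(k-x_i)+p_t'(k+x_i)\big).
$$
The operator $D_{t,i}$ tends to $D_i$ as $t\to0$ and to $0$ as $t\to\infty$. Therefore
$$D_i^3f=3\sum_{k\le n}\int_0^\infty\gamma_t(k,i)\,D_{t,i}^2\partial_kf\,dt.$$
Now $D_{t,i}$ is the derivative along the Cameron–Martin shift of $W$ with density $h_{t,i}/\sqrt a$. Two Gaussian integrations by parts give
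$$
\frac d{ds}\mathbf Ef=\sum_{k\le n}\mathbf E\,V_k^s\,\partial_kf,\qquad V_k^s=I_2(Q_k^s), \tag{8}
$$
where $I_2$ is taken with respect to $W$ and
$$
Q_k^s(y,z)=\frac{\sum_ib_iQ_{k,i}(y,z)}{\sqrt{a(y)a(z)}},\qquad Q_{k,i}=3\int_0^\infty\gamma_t(k,i)\,h_{t,i}\otimes h_{t,i}\,dt .
$$
The bounds below justify the sums and integrals. Note that $V_k^s$ does not depend on $n$.

*Step 3: the law of $V_k^s$.* We have $h_{t,i}(y)\le2p_t(y-x_i)$ and
$$|\gamma_t(k,i)|\ll t^{-1}\min\{1,k/\sqrt t\}\,e^{-(k-x_i)^2/8t}.$$
For $t\ge k^2$ the last bound follows from $\gamma_t(k,i)=-\frac12\int_{-k}^kp_t''(x_i+u)\,du$. Put $\varrho=1+|y-k|+|z-k|$. Since $|k-x_i|\ge\frac12$ and $\Lambda_i\ll\Lambda_k(1+|k-x_i|/k)^{1/2}$, we obtain
$$
\sum_i\Big(1+\frac{\Lambda_i}{\Lambda_k}\Big)|\gamma_t(k,i)|\,h_{t,i}(y)h_{t,i}(z)\ll t^{-3/2}\min\{1,k/\sqrt t\}^{1/2}e^{-c\varrho^2/t}.
$$
Integrating in $t$, and using also $\|h_{t,i}\|_2^2\ll t^{-1/2}$, we get
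$$
\sum_i\Big(1+\frac{\Lambda_i}{\Lambda_k}\Big)|Q_{k,i}(y,z)|\ll\frac{\min\{1,k/\varrho\}^{1/2}}{\varrho},\qquad\|Q_{k,i}\|_2\ll\frac1{|k-x_i|}. \tag{9}
$$
The first bound and Hilbert's inequality give $\|Q_k^s\|_{\rm op}\ll\Lambda_k$. The second gives $\sum_i\Lambda_i^2\|Q_{k,i}\|_2^2\ll\Lambda_k^2$. Hence $\mathbf E\|Q_k^s-\mathbf EQ_k^s\|_2^2\ll\Lambda_k^2$, and the bounded differences inequality yields
$$
\mathbf E\exp\big\{c\,\|Q_k^s-\mathbf EQ_k^s\|_2^2/\Lambda_k^2\big\}\le2. \tag{10}
$$

We next compute $\|\mathbf EQ_k^s\|_2$. By (9), the part of this kernel outside the region $2\le\varrho\le k/2$ has $L^2$ norm $O(1)$. Inside the region $a(y)a(z)\to1$ uniformly, and
$$
\Big|\frac\kappa6\sum_iQ_{k,i}(y,z)-Q^\circ(y-k,z-k)\Big|\ll\frac1k+\frac1{\varrho^2}.
$$
Indeed, deleting the reflected kernels and adding the negative half-integer sites costs $O\big(\int t^{-3/2}e^{-ck^2/t}dt\big)$. Replacing the sum over sites by an integral costs $O\big(\int t^{-2}e^{-c\varrho^2/t}dt\big)$. What remains is (5) with the $t$-integral extended to $(0,\infty)$. The error has $L^2$ norm $O(1)$ on the region, so (6) gives
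$$2\|\mathbf EQ_k^s\|_2^2=(\nu^2+o(1))\log k.$$

Apply (2) conditionally on $(b_i)$, and use (10) and $\Lambda_k=o(\sqrt{\log k})$. For every real $\theta$, uniformly in $s$,
$$
\mathbf E\exp\big\{\theta V_k^s/\sqrt{\log k}\big\}\to e^{\theta^2\nu^2/2}. \tag{11}
$$

*Step 4: the coupling.* Let $\mu_s$ be the law of $(Y_k^s)_{k\le n}$, and let $v_s$ be the conditional expectation of $(V_k^s)_{k\le n}$ given this vector. By (8), $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$.

We use the superposition principle [2, Theorem 8.2.1]. It states that if a weakly continuous solution of this equation satisfies $\int_0^1\!\int|v_s|^2d\mu_s\,ds<\infty$, then there is a random absolutely continuous curve $y(s)$ with $y(s)\sim\mu_s$ and $\dot y(s)=v_s(y(s))$ for almost all $s$. The endpoints of this curve couple $Y^0$ and $Y^1$ up to time $n$. By Jensen's inequality, for every convex $\Psi$ and $k\le n$,
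$$
\mathbf E\,\Psi(Y_k^1-Y_k^0)\le\int_0^1\mathbf E\,\Psi(V_k^s)\,ds. \tag{12}
$$
A weak limit as $n\to\infty$ satisfies (12) for all $k$.

Glue this coupling with those in (7). Then $\Delta_k=(Y_k^1-Y_k^0)+e_k$, where $\|e_k\|_\psi=o(\sqrt{\log k})$. For $0<\delta<1$ we have $\Psi(x+e)\le(1-\delta)\Psi(x/(1-\delta))+\delta\Psi(e/\delta)$. By (11) and (12), the upper limit in the theorem is at most
$$(1-\delta)\,\mathbf E\Psi\big(\nu Z/(1-\delta)\big)+\delta\Psi(0).$$
Letting $\delta\to0$ completes the proof. ∎

## 5. Proof of Theorem 3

For $\kappa=0$ the theorem is Jensen's inequality, so let $\kappa\ne0$. Extend the pair $(S,B)$ to negative times by $S_{-k}=-S_k'$ and $B(-u)=-B'(u)$, where $(S',B')$ is an independent copy. In this section put
$$L=\log n,\qquad S(u)=S_{\lceil u\rceil},\qquad\Delta(u)=S(u)-B(u),\qquad\widetilde\Delta=\Delta/(\nu\sqrt L).$$
Every convex function is an increasing limit of functions of the form $\text{affine}+\sum c_i|x-\alpha_i|$ with $c_i\ge0$. Also $\mathbf E\Delta(u)=0$ and $\mathbf E|\Delta(u)-\Delta_{\lceil u\rceil}|\le1$. It therefore suffices to prove, for each real $\alpha$, that
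$$
\liminf_{n\to\infty}\frac1n\int_0^n\mathbf E|\widetilde\Delta(u)-\alpha|\,du\ge\mathbf E|Z-\alpha|. \tag{13}
$$
We construct a functional $f$ whose gradient is bounded on all paths. The number $\mathbf Ef(S)-\mathbf Ef(B)$ does not depend on the coupling, so we can compute it with the coupling of Theorem 2.

Put $\Gamma=\exp(L^{1/8})$, $M=\exp(L^{1/4})$ and $K=L^{1/16}$. Consider the windows of scales
$$
J_j=[t_j/M,\,t_j],\qquad t_j=n^2\Gamma^{-j}M^{1-j},\qquad j=1,\dots,m,
$$
where $m$ is the largest index with $t_m/M\ge\Gamma$. Consecutive windows are separated by a factor $\Gamma$, and $m\log M\sim2L$. Let $\chi:\mathbf R\to[0,1]$ be $(L/n)$-Lipschitz, equal to $1$ on $[2n/L,\,n-2n/L]$, and supported in $[n/L,\,n-n/L]$. Let $H(z)=K^3H_0(z/K)$, where $H_0\in C_c^\infty$ equals $z^3/3$ on $[-1,1]$.

For a path $A$ of at most linear growth, define
$$
z_t^A(x)=t^{1/4}\int p_t'(x-u)A(u)\,du,\qquad
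\xi_j^A(u)=\frac{\kappa}{4\nu\sqrt L}\int_{J_j}t^{-1/2}\int p_t'(x-u)\,H'(z_t^A(x))\,dx\,dt .
$$
The variable $z_t^B(x)=t^{1/4}\int p_t(x-u)\,dB(u)$ is centred normal with constant variance. Let $\xi_j^\circ(u)$ be defined like $\xi_j^B(u)$, with $z^2$ in place of $H'(z)$, and put $U^\circ=\sum_j\xi_j^\circ$. The joint law of these variables does not depend on $u$.

**Lemma 7.** *As $n\to\infty$, we have $\mathbf E(U^\circ)^2\to1$, $U^\circ\to Z$ in law, and $\sum_j(\xi_j^\circ)^2\to1$ in probability.*

**Proof.** By (5) and $\int p_t'=0$,
$$\xi_j^\circ(0)=\frac{I_2(Q^\circ\omega_j)}{\nu\sqrt L},\qquad\omega_j(q)=e^{-q/3t_j}-e^{-Mq/3t_j}.$$
Here $\omega_j\ge0$ and $\sum_j\omega_j\le1$. Frullani's integral gives $\int\omega_j\,dq/q=\log M$ and $\int\omega_j^2\,dq/q=\log M+O(1)$. By (6), the covariances of the $\xi_j^\circ$ are nonnegative, each of them is $O(L^{-1}\log M)$, and
$$1-o(1)\le\sum_j\mathbf E(\xi_j^\circ)^2\le\mathbf E(U^\circ)^2\le1.$$
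The kernel $\overline Q=|Q^\circ|\sum_j\omega_j$ satisfies $\|\overline Q\|_{\rm op}\ll1$ and $\|\overline Q\|_2^2\ll L$. So (2) gives $U^\circ\to Z$.

The variance of $\sum_j(\xi_j^\circ)^2$ is $2\sum_{i,j}\operatorname{Cov}(\xi_i^\circ,\xi_j^\circ)^2\ll L^{-1}\log M$ plus a sum of fourth cumulants. The latter sum is $O(L^{-2}\operatorname{tr}\overline Q^4)=O(1/L)$. ∎

For a functional $f$, write $\nabla f(A)(u)$ for the density of its derivative with respect to the path. Thus
$$
\frac{\mathbf Ef(S)-\mathbf Ef(B)}{n\nu\sqrt L}=\frac1n\int_0^1\!\!\int_{\mathbf R}\mathbf E\big[\nabla f(B+\theta\Delta)(u)\,\widetilde\Delta(u)\big]\,du\,d\theta. \tag{14}
$$
The two functionals used below involve only scales $t\le n^2/\Gamma$. At distance $d$ from the support of $\chi$, their gradients are therefore $O\big(L^c\exp\{-c\Gamma d^2/n^2\}\big)$ in $L^2(\mathbf P)$. For every coupling $\|\Delta(u)\|_2\ll\sqrt{1+|u|}$. Hence the range $u\notin[0,n]$ contributes $o(1)$ to (14).

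**Lemma 8.** *For the coupling of Theorem 2, uniformly in $u\in[0,n]$ and $\theta\in[0,1]$,*
$$
\sum_j\big\|\xi_j^{B+\theta\Delta}(u)-\xi_j^\circ(u)\big\|_2\to0. \tag{15}
$$
*Moreover,*
$$
\frac1n\int_0^n\mathbf E\big(\widetilde\Delta(u)-U^\circ(u)\big)^2du\to0. \tag{16}
$$

**Proof.** For this coupling $\|\Delta(u)\|_4\ll\sqrt{\log(2+|u|)}$. So $\|z_t^\Delta(x)\|_4\ll\Gamma^{-1/4}\sqrt{\log(n+|x|)}$ for $\Gamma\le t\le n^2$. Also $|H''|\ll K$ and $\|H'(z_t^B)-(z_t^B)^2\|_2\ll e^{-cK^2}$. Since $\int|p_t'|\ll t^{-1/2}$, these bounds give (15).

Now consider the cubic functional
$$
f^\circ(A)=\frac\kappa{12\nu\sqrt L}\sum_j\int_{J_j}t^{-3/4}\int\chi(x)\,z_t^A(x)^3\,dx\,dt .
$$
The same bound on $z_t^\Delta$, together with the Lipschitz bound on $\chi$, shows that
$$\|\nabla f^\circ(B+\theta\Delta)(u)-\chi(u)U^\circ(u)\|_2\to0$$
uniformly on $[0,n]$. On the other hand $\mathbf Ef^\circ(B)=0$, and for $t\ge\Gamma$,
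$$
\mathbf E\,z_t^S(x)^3=\kappa\,t^{3/4}\sum_{i\in\mathbf Z}p_t(x-i)^3=\frac{\kappa\,(1+o(1))}{2\sqrt3\,\pi\,t^{1/4}} .
$$
Consequently
$$\mathbf Ef^\circ(S)\sim\frac{\kappa}{12\nu\sqrt L}\cdot\frac{\kappa}{2\sqrt3\,\pi}\cdot2L\cdot n=n\nu\sqrt L.$$
By (14), $n^{-1}\int_0^n\mathbf E\,U^\circ\widetilde\Delta\,du\to1$. Theorem 2 gives $n^{-1}\int_0^n\mathbf E\widetilde\Delta^2du\le1+o(1)$, and Lemma 7 gives $\mathbf E(U^\circ)^2\to1$. Expanding the square proves (16). ∎

**Proof of Theorem 3.** Fix $\alpha$ and $0<\eta<1$, and let constants depend on them. For $0\le r\le1+3\eta$ put
$$
g(r,x)=\mathbf E\operatorname{sign}\big(x-\alpha+\sqrt{1+4\eta-r}\,Z\big),\qquad\beta=g(0,0).
$$
Then $|g|\le1$, the derivatives of $g$ are bounded, and $g_r+\frac12g_{xx}=0$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ for $r\le1+\eta$ and to $0$ for $r\ge1+2\eta$. For a given path $A$ and a given point, put
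$$
U_j=\sum_{i\le j}\xi_i,\qquad r_j=\sum_{i\le j}\xi_i^2,\qquad w_j=\zeta(r_{j-1})\,g_x(r_{j-1},U_{j-1}).
$$

For every path, $|\xi_j|\ll K^2L^{-1/2}\log M=L^{-1/8}$. As long as $r_{j-1}\le1+2\eta$, Taylor's formula therefore gives
$$
\beta+\sum_{i\le j}g_x(r_{i-1},U_{i-1})\,\xi_i=g(r_j,U_j)+O\Big(\sum_{i\le j}|\xi_i|^3\Big)=g(r_j,U_j)+O(L^{-1/8}).
$$
The factors $\zeta(r_{j-1})$ start at $1$ and do not increase. By Abel summation, $\beta+\sum_jw_j\xi_j$ is a convex combination of these partial sums. Hence, uniformly over all paths and points,
$$
\Big|\beta+\sum_jw_j\xi_j\Big|\le1+o(1),\qquad\text{and}\qquad\beta+\sum_jw_j\xi_j=g(r_m,U_m)+o(1)\ \text{ if }r_m\le1+\eta. \tag{17}
$$

Define
$$
f(A)=\frac\kappa{4\nu\sqrt L}\sum_j\int_{J_j}t^{-3/4}\int\chi(x)\,w_j^A(x)\,H(z_t^A(x))\,dx\,dt .
$$
We claim that, uniformly in $A$ and $u$,
$$
\nabla f(A)(u)=\chi(u)\sum_jw_j^A(u)\,\xi_j^A(u)+o(1). \tag{18}
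$$
The weight $w_j$ is a function of $\xi_1,\dots,\xi_{j-1}$ with bounded partial derivatives. These variables involve only scales $t\ge\Gamma t_j$. Direct differentiation gives
$$
|\partial_x\xi_i(x)|\ll K^2\int_{J_i}t^{-3/2}dt,\qquad|\nabla\xi_i(x)(u)|\ll K\int_{J_i}t^{-5/4}p_{4t}(x-u)\,dt .
$$
By the second bound, the terms of $\nabla f$ in which a weight is differentiated add up to
$$O\Big(L^c\sum_jt_j^{1/4}(\Gamma t_j)^{-1/4}\Big)=O(L^c\Gamma^{-1/4}).$$
The other terms have the form of $\xi_j(u)$ with the extra factor $\chi(x)w_j(x)$ inside the integral. By the first bound, this factor has Lipschitz constant $O(L^c(\Gamma t_j)^{-1/2})$. Replacing it with its value at $u$ costs $O(L^c\Gamma^{-1/2})$ in total. This proves (18).

Since $0\le\chi\le1$ and $|\beta|\le1$, relations (17) and (18) give $|\beta+\nabla f|\le1+o(1)$ everywhere. Adding a constant to the path does not change $f$. So $\int\nabla f\,du=0$, and in (14) we may replace $\widetilde\Delta$ by $\widetilde\Delta-\alpha$. Add the identity $\beta n^{-1}\int_0^n\mathbf E(\widetilde\Delta-\alpha)\,du=-\alpha\beta$. For every coupling we obtain
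$$
\frac{\mathbf Ef(S)-\mathbf Ef(B)}{n\nu\sqrt L}-\alpha\beta\le\frac{1+o(1)}n\int_0^n\mathbf E|\widetilde\Delta(u)-\alpha|\,du+o(1). \tag{19}
$$

We evaluate the left-hand side by (14), using the coupling of Theorem 2. By Lemma 7, (15), (17) and (18),
$$\nabla f(B+\theta\Delta)(u)-\big(g(1,U^\circ(u))-\beta\big)\to0$$
in probability, uniformly in $\theta$ and in the points $u$ with $\chi(u)=1$. The gradient is bounded. So (16) and Lemma 7 show that the left-hand side of (19) tends to $\mathbf E\,Zg(1,Z)-\alpha\beta$. As $\eta\to0$, this converges to
$$\mathbf E\,(Z-\alpha)\operatorname{sign}(Z-\alpha)=\mathbf E|Z-\alpha|.$$
This proves (13) and the theorem. ∎

## 6. Proof of Theorem 4

By Theorem 1 we may replace $F$ with a law that has a bounded density and the same three moments, for example the law of $Y_1^1$ from Section 4. Let $u_\ell$ be the density of $S_\ell/\sqrt\ell$. For a law with a bounded density and a finite fourth moment, the non-uniform local Edgeworth expansion [16, Ch. VII] gives
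$$|u_\ell(x)-p_1(x)|\ll\ell^{-1/2}(1+x^4)^{-1}.$$

Use the notation $\Sigma,D,s,y$ of Section 3, with $U=0$. The signed measure $\mu=\mathcal L(s,y)-\mathcal L(s)\otimes\Phi$ then satisfies $\int(1+y^2)\,d|\mu|\ll\ell^{-1/2}$. A maximal coupling conditional on $\Sigma$ produces $G\sim N(0,2\ell)$, independent of $\Sigma$, such that
$$
\mathbf P\{D\ne G\}\ll\ell^{-1/2},\qquad\|D-G\|_2\ll\ell^{1/4}.
$$

Use this $G$ in (3), with $W=W'$. Fix $k$ and $r\ge1$. The probability that some level $\ell>r^2$ contributes an error at time $k$ is $O(1/r)$. The sum of the errors of the levels $\ell\le r^2$ has $L^2$ norm $O(\sqrt r)$, so it exceeds $r$ in absolute value with probability $O(1/r)$. Thus $\mathbf P\{|A^1(k)-A^\ell(k)|>r\}\ll1/r$ for all $\ell$. This bound is preserved in a weak limit as $\ell\to\infty$. ∎
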